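# A Simpler Recall Analysis of Two-Stage Approximate Top-K

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recall of two-stage approximate Top-$K$ selection, which splits an array into $B$ equal buckets, keeps the $K'$ largest elements of each, and selects among the survivors. Samaga et al. (2026) give an exact formula for its expected recall under random partitioning and, for $K'=1$, a bucket count that guarantees a target recall. We prove their theorem in full, replacing their chain of hypergeometric and binomial estimates with one count of colliding pairs. The count gives: (i) a slightly sharper bound for $K'=1$; (ii) a closed-form bucket count for every $K'$; and (iii) the $K'=1$ guarantee under a shuffle that is only pairwise uniform.

## 1 Introduction

Selecting the $K$ largest of $N$ values is a basic step in nearest-neighbor search and sparse neural networks, and it is slow on accelerators. Chern et al. (2022) speed it up by keeping only the maximum of each of $B$ buckets before sorting. Key et al. (2024) and Samaga et al. (2026) keep $K'$ elements per bucket. Fewer buckets make the sort cheaper but lose more of the true top $K$, so choosing $B$ requires a recall guarantee.

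The main theorem of Samaga et al. has two parts. The first is an exact formula for the expected recall, which follows at once from linearity of expectation. The second is a sufficient bucket count for $K'=1$. Most of their proof goes into extracting the second part from the first.

We show that the second part does not need the first. *Every lost top-$K$ element is the smaller member of a pair of top-$K$ elements that share a bucket.* There are $\binom K2$ pairs, and each shares a bucket with probability $\frac{N/B-1}{N-1}$. Multiplying these two numbers already gives a bound at least as strong as theirs.

## 2 Problem Setup

Let $1\le K'\le K\le N$, let $B$ divide $N$, and write $m=N/B$. We assume $N\ge2$, since nothing is lost when $N=1$. The input elements are called *balls*. They are ordered by value, with ties broken in advance, and the $K$ largest are called *special*.

**Algorithm.** The balls are partitioned uniformly at random into $B$ buckets of size $m$. The first stage keeps the $K'$ largest balls of each bucket, and the second returns the $K$ largest survivors. A selection with too few candidates keeps them all.

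**Expected recall.** A special ball is *lost* if the first stage discards it. All other special balls are returned, because fewer than K balls exceed any one of them. If $L$ is the number of lost balls, then

$$\mathbb E[\text{Recall}]=1-\frac{\mathbb E[L]}{K}.$$

## 3 Related Work

Chen et al. (2019, Theorem 1) analyze the case $K'=1$ for secure nearest-neighbor search. They show that $B=K/\delta$ gives expected recall at least $1-\delta$ for small $\delta$ and sufficiently large $K$. Their proof treats independent placement first and then transfers the result to equal-sized buckets. Chern et al. (2022) assume independent placement and count only special balls that share a bucket with no other special ball. This gives $(1-1/B)^{K-1}$, and hence the rule $B\approx (K-1)/(1-r)$ for a recall target $r$.

For general $K'$, Key et al. (2024) use a binomial model that does not depend on $N$. The exact formula and the bucket count proved here are due to Samaga et al. (2026), whose proof is the simplest earlier one we know. Haepers et al. (2026) quote that formula and extend it to several stages. They also state the elementary fact we start from: an element is discarded when at least $K'$ larger ones land in its bucket.

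Counting colliding pairs is a standard technique in hashing (Carter and Wegman, 1979; Fredman et al., 1984). Counting larger colliding sets is equally standard for balls and bins (Mitzenmacher and Upfal, 2005, Chapter 5). Our contribution is the observation that this technique gives the bound of Samaga et al. directly, including its dependence on $N$.

## 4 The Original Proof

Let $X$ be the number of special balls in one bucket, and write $x_+=\max(x,0)$. For $K'=1$, Samaga et al. (2026, Appendix A.4) bound that bucket's expected loss as follows:

$$
\begin{aligned}
\mathbb E[(X-1)_+]&=\mathbb E[X]-1+\mathbb P[X=0]\\
&=\frac KB-1+\binom{N-K}{m}\Big/\binom Nm\\
&\le \frac KB-1+\Big(1-\frac KN\Big)^m\\
&\le \frac KB-1+1-\frac{mK}{N}+\binom m2\Big(\frac KN\Big)^2 .
\end{aligned}
$$

This uses four ingredients:

1. an identity relating the loss to the event $X=0$;
2. the mean of the hypergeometric distribution and its mass at zero;
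3. a comparison between sampling with and without replacement;
4. the inequality $(1-x)^m\le 1-mx+\binom m2x^2$ for $0\le x\le1$.

The last two are standard facts, used there without proof. In the final line, everything cancels except the quadratic term. That term is the expected number of pairs of special draws among $m$ draws with replacement, which suggests counting pairs from the start.

## 5 Method

### 5.1 Counting collisions

Call an unordered pair of special balls a *collision* if they share a bucket. For $K'=1$, we charge each lost ball to its collision with the largest ball in its bucket. No collision is charged twice, so losses never outnumber collisions. The only probability we then need is that two given balls share a bucket. None of the four ingredients of Section 4 is used.

### 5.2 Analysis

The following is Theorem 1 of Samaga et al. (2026). The middle expression in (2) is a slight sharpening of the bound in their proof.

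**Theorem 1.** *In the setting of Section 2:*

**(a)** *For every $K'$,*

$$
\mathbb E[\text{Recall}]=1-\frac BK\sum_{j=K'+1}^{\min(K,m)}(j-K')\,\frac{\binom Kj\binom{N-K}{m-j}}{\binom Nm}. \tag{1}
$$

**(b)** *For $K'=1$,*

$$
1-\mathbb E[\text{Recall}]\;\le\;\frac{m-1}{2}\cdot\frac{K-1}{N-1}\;\le\;\frac K{2B}-\frac K{2N}. \tag{2}
$$

*In particular, the expected recall is at least $r\in[0,1]$ whenever*

$$
B\ge\frac{K}{2\left(1-r+\frac{K}{2N}\right)}. \tag{3}
$$

**Remark.** The threshold (3) is less than half of $K/(1-r)$, which is the factor-of-two improvement reported by Samaga et al. Since $\frac{m-1}{N-1}\le\frac1B$, the middle expression in (2) shows that $B\ge\frac{K-1}{2(1-r)}$ also suffices for $r<1$. This is exactly half of the approximate rule of Chern et al. Their accounting discards both members of a collision, while the algorithm needs to discard only the smaller.

The complete proof is in Appendix A.1.

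## 6 Results and Discussion

The pair count has two further consequences. Neither is needed for Theorem 1.

### 6.1 A closed-form bucket count for every $K'$

Samaga et al. select parameters by Monte Carlo estimation and ask for analytical bounds when $K'>1$. Counting sets of $K'+1$ balls in place of pairs gives one such bound.

**Proposition 2.** *For every $K'$,*

$$
1-\mathbb E[\text{Recall}]\le\frac1{(K'+1)!}\Big(\frac KB-\frac KN\Big)^{K'}.
$$

*Hence the expected recall is at least $r\in[0,1]$ whenever*

$$
B\ge\frac{K}{\big((K'+1)!\,(1-r)\big)^{1/K'}+K/N}.
$$

The proof is in Appendix A.2. At $K'=1$, the threshold is exactly (3).

For example, take $N=262{,}144$, $K=1024$ and $K'=4$. With $B=1024$, the proposition guarantees expected recall at least $1-1/120>0.99$, and Table 2 of Samaga et al. reports $0.996$. The bound is looser for more crowded buckets. With $B=512$, it gives about $0.87$ against their reported $0.963$.

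### 6.2 Pairwise uniform shuffles suffice

The proof of part (b) uses randomness only through the probability that two given balls share a bucket. It therefore applies to any fixed input, after any shuffle that sends each pair of distinct positions to a uniformly random pair of distinct positions.

When $N$ is a prime power, the usual affine family has this property. Identify the positions with the field $\mathbb F_N$ and apply $x\mapsto ax+c$, with $a\neq0$ and $c$ independent and uniform. For $x\ne y$ and $u\ne v$, exactly one choice of $(a,c)$ sends $(x,y)$ to $(u,v)$. Thus two random field elements suffice for part (b).

## 7 Conclusion

The recall theorem of Samaga et al. follows from two independent counts. Counting the possible contents of a bucket gives the exact formula, and counting collisions gives the bucket guarantee. The second count replaces all of the estimates in the original proof.

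**Limitations and Future Work.** Our argument for part (a) is the same direct count that Samaga et al. use, so the simplification lies entirely in part (b). Proposition 2 can be conservative when $K/B$ exceeds one, and it does not settle their request for tight bounds for general $K'$. We have not measured the cost of the affine shuffle on accelerators.

## A Appendix

### A.1 Proof of Theorem 1

**(a)** Special balls exceed all others, so a bucket with $j$ special balls loses $(j-K')_+$ of them. Each of the $B$ buckets is uniform among the $\binom Nm$ sets of $m$ balls, and $\binom Kj\binom{N-K}{m-j}$ of these sets contain exactly $j$ special balls. Linearity of expectation gives (1).

**(b)** A lost ball shares its bucket with a larger ball, which must also be special. So every lost ball is the smaller member of a collision, and $L$ is at most the number of collisions.

Two given balls share a bucket with probability $\frac{m-1}{N-1}$: once the first is placed, $m-1$ of the remaining $N-1$ positions lie in its bucket. Summing over the $\binom K2$ special pairs and using $\frac{K-1}{N-1}\le\frac KN$, we get

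$$
\frac{\mathbb E[L]}K\;\le\;\frac1K\binom K2\frac{m-1}{N-1}\;=\;\frac{m-1}2\cdot\frac{K-1}{N-1}\;\le\;\frac{m-1}{2}\cdot\frac KN\;=\;\frac K{2B}-\frac K{2N}.
$$

This is (2). The last expression is at most $1-r$ exactly when (3) holds. ∎

### A.2 Proof of Proposition 2

Write $t=K'$. If $t\ge\min(K,m)$, nothing is lost, so assume $t<\min(K,m)$.

Every lost ball is the smallest member of a set of $t+1$ special balls in one bucket. Hence $L$ is at most the number of such sets. Placing balls one at a time shows that $t+1$ given balls share a bucket with probability $\prod_{i=1}^t\frac{m-i}{N-i}$. Therefore

$$
\frac{\mathbb E[L]}K\le\frac1K\binom K{t+1}\prod_{i=1}^t\frac{m-i}{N-i}
=\frac1{(t+1)!}\prod_{i=1}^t\Big((m-i)\,\frac{K-i}{N-i}\Big).
$$

Each factor of the last product is positive and at most $(m-1)\frac KN=\frac KB-\frac KN$. This proves the bound, and solving for $B$ gives the threshold. ∎
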